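# An exact minimax convergence result for Jacobi-type splitting with nonsmooth and non-strongly convex blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel methods for multi-block convex problems with a linear constraint. Each cost has a strong convexity modulus, which may be zero, and a smoothness modulus, which may be infinite. Let $\mu$ be the constant in the KKT error bound that these moduli guarantee. We give a variant of the Jacobi-Proximal ADMM, with one convex subproblem per block and round, whose relative error after $k$ rounds is at most $1/T_k(1+2\mu^2)$. Here $T_k$ is the Chebyshev polynomial. We prove that no deterministic Jacobi-type method has a better guarantee, for any $k$. This value is the classical optimal bound for linear systems, so nonlinear and nonsmooth costs require no additional round. A positive $\mu$ exists exactly when two rank conditions hold.

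## 1 Introduction

We consider the problem
$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=c,\tag{1.1}$$
where $N\ge2$, $A_i\in\mathbb R^{m\times n_i}$, and the $f_i$ are closed proper convex functions. Write $A=[A_1\cdots A_N]$ and $n=\sum_i n_i$.

A standard parallel solver is the Jacobi-Proximal ADMM of He, Xu and Yuan [2] and Deng et al. [3]. Given a penalty $\rho>0$ and proximal matrices $P_i$, put $M_i=\rho A_i^TA_i+P_i$. With unit damping, the method is
$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\Big\{f_i(x_i)-\big\langle\lambda^k-\rho(Ax^k-c),A_ix_i\big\rangle+\tfrac12\|x_i-x_i^k\|_{M_i}^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\rho(Ax^{k+1}-c).
\end{aligned}\tag{1.2}$$
An iteration is one *round*: a multiplication by $A^T$, local work in each block, and a multiplication by $A$.

Choi and Choi [1] proved linear convergence when every $f_i$ is strongly convex and smooth and $A$ has full row rank. They also tabulated many combinations of strong convexity, smoothness and rank under which other versions of ADMM converge linearly. Two questions are left by this work. Which combinations give a parallel method a linear rate? And what is the best rate that any parallel method can then have?

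We answer both. The answer to the second is that, round for round, problem (1.1) is exactly as hard as a square linear system with the same error-bound constant. Table 1 compares the results.

| Method | Ref. | Assumptions | Guarantee |
|---|---|---|---|
| Jacobi-Proximal ADMM | [3] | convex | $o(1/k)$ |
| Jacobi-Proximal ADMM | [1] | all blocks strongly convex and smooth | linear |
| Accelerated primal–dual | [9, 10] | all blocks strongly convex and smooth | optimal order |
| Restarted Halpern iteration of (1.2) | cf. [13, 14] | error bound with constant $\mu$ | about $e\mu^{-1}\ln(1/\varepsilon)$ rounds |
| Algorithm 1 | this work | arbitrary moduli that guarantee this error bound | error $1/T_k(1+2\mu^2)$, optimal for every $k$ |

**Table 1** Convergence results for (1.1). For small $\mu$, the last row means about $(2\mu)^{-1}\ln(2/\varepsilon)$ rounds for relative error $\varepsilon$.

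### 1.1 Related works

Sufficient conditions for linear convergence were given in [4, 5] for two-block ADMM and in [6] for the Gauss–Seidel multi-block method. Iteration (1.2) is a proximal point method in a suitable metric, in the manner of [8]. An error bound therefore gives it a linear rate, by Rockafellar's argument [7].

For smooth strongly convex costs, Salim et al. [9] found the optimal order of complexity, using Chebyshev iteration as an inner preconditioner. Further accelerated methods for this class appear in [10, 11].

Under an error bound, the order $\mu^{-1}\ln(1/\varepsilon)$ can be reached by restarting [12, 13]. Indeed, Lieder's estimate [14], applied to the reflection of (1.2), gives relative error $1/(\mu k)$ after $k$ rounds. Restarting then yields the fourth row of Table 1, which does not match the lower bound. Exact optimality is known for nonexpansive and contractive fixed-point problems [15], where the operator is a black box.

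For linear systems, Chebyshev iteration [16] is optimal at every step, by Nemirovsky's lower bound [17]. This optimality normally fails to extend to nonlinear problems. The limiting heavy-ball method can cycle on a smooth strongly convex function [18]. Drori and Taylor [19] proved that such functions are strictly harder than quadratics for every deterministic gradient method. On the other hand, quadratics are known to be worst cases for the two-operator Douglas–Rachford method under strong convexity and smoothness [20].

Our proof uses three established tools: the proximal point metric of (1.2), the sector description of convex costs as in [18], and the resisting oracle of [17].

### 1.2 Contribution

We determine the minimax error of Jacobi-type methods after every number of rounds. Any number of blocks may be nonsmooth, and any number may fail to be strongly convex, subject to two rank conditions that we show to be necessary for a uniform rate of (1.2).

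The main new result is the upper bound, Theorem 2.6. The algorithm propagates two coupled primal–dual vectors and evaluates each cost once per round, at a point chosen so that an exact energy identity holds. To the best of our knowledge, no earlier method attains the Chebyshev bound on this class. The lower bound, Theorem 2.7, adapts the classical argument to the parallel model.

### 1.3 Organization

Section 2 states the assumptions, the algorithm and the results. Section 3 contains the proofs. Section 4 gives explicit parameters for two models, and Section 5 concludes.

## 2 Statement of the main result

We write $z=(x,\lambda)$ and $\|z\|_M^2=z^TMz$. The Chebyshev polynomials satisfy $T_k(\cosh s)=\cosh ks$.

**Assumption 2.1.** For each $i$ there are moduli $0\le\alpha_i<L_i\le\infty$ such that $h_i=f_i-\frac{\alpha_i}2\|\cdot\|^2$ is closed, proper and convex. If $L_i<\infty$, then $f_i$ is finite and has an $L_i$-Lipschitz gradient.

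**Assumption 2.2.** There is $z^*=(x^*,\lambda^*)$ with $Ax^*=c$ and $A_i^T\lambda^*\in\partial f_i(x_i^*)$ for all $i$.

**Assumption 2.3.** The matrices $M_i$ are symmetric, and $M=\operatorname{diag}(M_i)$ satisfies $Q:=M-\rho A^TA\succ0$.

Assumption 2.3 follows from the usual condition $P_i\succ\rho(N-1)A_i^TA_i$. We measure errors in the metric
$$\Lambda=\operatorname{diag}(Q,\rho^{-1}I_m).$$
We also set $H=\operatorname{diag}(\alpha_iI_{n_i})$.

**Assumption 2.4.** For some $\mu>0$, with $\bar\rho=\rho(\mu+\mu^{-1})$,
$$H+\bar\rho A^TA\succeq\mu M,\tag{2.1}$$
$$\bar\rho\sum_{i:\,L_i<\infty}A_i(L_iI+\mu M_i)^{-1}A_i^T\succeq I_m.\tag{2.2}$$

The next proposition explains this assumption. Let $F(z)=(\partial f(x)-A^T\lambda,\ c-Ax)$ be the KKT residual, where $f=\sum_if_i$.

**Proposition 2.5.** *Fix $A$, the moduli, $\rho$ and $M$, and suppose Assumption 2.3 holds.*

*(i) Inequalities (2.1) and (2.2) hold if and only if all costs with these moduli satisfy the error bound*
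$$\mu\|z-\bar z\|_\Lambda\le\|r-\bar r\|_{\Lambda^{-1}}\qquad\text{for all } r\in F(z),\ \bar r\in F(\bar z).\tag{2.3}$$

*(ii) Such a $\mu>0$ exists if and only if*
$$[A_i]_{\alpha_i=0}\ \text{has full column rank}\quad\text{and}\quad[A_i]_{L_i<\infty}\ \text{has full row rank}.\tag{2.4}$$
*The first condition is void if all $\alpha_i$ are positive.*

*(iii) Under Assumptions 2.1–2.4, each step of (1.2) multiplies $\|z^k-z^*\|_\Lambda$ by at most $(1+\mu^2)^{-1/2}$. If $A$ has full row rank and (2.4) fails, then (1.2) has no uniform rate: for every $k$, the supremum of $\|z^k-z^*\|_\Lambda/\|z^0-z^*\|_\Lambda$ over strongly convex quadratic costs with these moduli and over starting points equals $1$.*

We now describe the algorithm. Let $\sinh\theta=\mu$, and put
$$C_j=\cosh j\theta,\qquad S_j=\sinh j\theta,\qquad\omega_j=(C_j,S_j)\in\mathbb R^{1\times2},$$
$$G=\begin{pmatrix}C_1&\mu\\ \mu&C_1\end{pmatrix},\qquad E=\begin{pmatrix}-\mu&-C_1\\ C_1&\mu\end{pmatrix}.$$
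Since $C_1^2-\mu^2=1$, we have
$$\omega_jG=\omega_{j+1},\qquad E^2=-I,\qquad GE=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\tag{2.5}$$
The variables have two columns, denoted by $X=[X',X'']$. The rows belonging to block $i$ form $X_i$.

Let $\delta_i=1/(L_i-\alpha_i)$, with $\delta_i=0$ if $L_i=\infty$. The function
$$\psi_i=h_i^*-\tfrac{\delta_i}2\|\cdot\|^2$$
is closed, proper and convex, because the conjugate of a convex function with $\delta^{-1}$-Lipschitz gradient is $\delta$-strongly convex [21, Theorem 18.15]. Moreover,
$$b\in\partial h_i(x)\iff x-\delta_ib\in\partial\psi_i(b).\tag{2.6}$$

Finally, with $j=2k+1$, define
$$W_i=(\alpha_i^2I+M_i^2)^{-1},\qquad\mathcal R_i(X)=W_i(\alpha_iX+M_iXE),$$
$$\Gamma_i^k=\frac{\mu C_j}{C_1S_j}(\delta_iI+\alpha_iW_i)+\Big(\frac{\mu S_{2k}}{C_1S_j}+\frac{S_{2k}}{2C_j}+\frac{C_{2k}}{2S_j}\Big)W_iM_i\ \succ0.$$

---

**Algorithm 1** Chebyshev Jacobi-Proximal ADMM

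Initialize $X^0=[x^0,0]$, $Y^0=[\lambda^0,0]$ and $p^0=0\in\mathbb R^n$. For $k=0,1,\dots$, with $j=2k+1$:

1. Set $\hat X=X^kG$, $\hat Y=Y^kG$ and $\tilde Y=\hat Y+\rho(A\hat X-c\,\omega_j)E$.

2. For $i=1,\dots,N$ in parallel, compute
$$\begin{aligned}
\tilde X_i&=\mathcal R_i\big(A_i^T\tilde Y-M_i\hat X_iE\big),\\
\tilde a_i&=\frac{p_i^k+\mu\tilde X_i'}{C_1S_j}+\frac{\tilde X_i'}{2C_j}-\frac{\tilde X_i''}{2S_j},\\
b_i&=\arg\min_b\Big\{\psi_i(b)+\tfrac12\|b\|_{\Gamma_i^k}^2-\langle\tilde a_i,b\rangle\Big\},\\
\bar X_i&=\tilde X_i-\mathcal R_i(b_i\omega_j),\\
p_i^{k+1}&=p_i^k+2\mu(\bar X_i'-C_j\delta_ib_i).
\end{aligned}$$

3. Set $\bar Y=\hat Y+\rho(A\bar X-c\,\omega_j)E$, $X^{k+1}=2C_1\bar X-X^k$ and $Y^{k+1}=2C_1\bar Y-Y^k$.

The $k$-th iterate is $z^k=\big((X^k)',(Y^k)'\big)/C_{2k}$.

---

The product $AX^k$ is updated by linearity. Hence an iteration is one round, applied to two vectors.

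The subproblem for $b_i$ is strongly convex, so the algorithm is well defined. If $\Gamma_i^k\succ\delta_iI$, and in particular if $L_i=\infty$, it is an ordinary proximal step. Indeed, with $\Theta=(\Gamma_i^k-\delta_iI)^{-1}$ we have $b_i=\Theta(\tilde a_i-x_i)$, where $x_i$ minimizes $h_i(x)+\frac12\|x-\tilde a_i\|_\Theta^2$. For any smooth block, $b_i=\nabla h_i(x_i)$, where $x_i$ solves $x_i+(\Gamma_i^k-\delta_iI)\nabla h_i(x_i)=\tilde a_i$.

**Theorem 2.6.** *Suppose Assumptions 2.1–2.4 hold. For every starting point and every $k\ge0$, Algorithm 1 satisfies*
$$\|z^k-z^*\|_\Lambda\le\frac{\|z^0-z^*\|_\Lambda}{T_k(1+2\mu^2)}\le2\big(\sqrt{1+\mu^2}-\mu\big)^{2k}\|z^0-z^*\|_\Lambda.\tag{2.7}$$

To state optimality, we call a deterministic procedure a *Jacobi-type method* if it works as follows.

- It is given the functions $f_i$ in full, the matrices $A_i^TA_i$ and $M_i$, the vector $c$, and all the constants above.
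- In each round it first selects $q$ vectors $\lambda$ and receives every $A_i^T\lambda$. It then selects $q$ vectors $x$ and receives every $A_ix_i$.
- The number $q$ is arbitrary but fixed, and all other computation is free.

When started at $z^0=0$, iteration (1.2) is such a method with $q=1$, and Algorithm 1 is one with $q=2$.

**Theorem 2.7.** *Let $N\ge2$, $k\ge1$, $\mu>0$ and $0<\varepsilon<1$. For every Jacobi-type method with $k$ rounds, there is a strongly convex quadratic instance of (1.1), satisfying Assumptions 2.1–2.4 with this $\mu$, on which the output $\hat z$ satisfies*
$$\|\hat z-z^*\|_\Lambda\ge\frac{(1-\varepsilon)\|z^*\|_\Lambda}{T_k(1+2\mu^2)}>0.$$

Together, the two theorems show that **the minimax relative error after $k$ rounds is exactly $1/T_k(1+2\mu^2)$**, for every $q\ge2$. The value does not change if the costs are restricted to quadratics.

When all blocks are strongly convex, the parameters are explicit.

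**Corollary 2.8.** *Suppose Assumptions 2.1 and 2.2 hold with all $\alpha_i>0$, and that*
$$\ell I\preceq\sum_{i:\,L_i<\infty}\frac{A_iA_i^T}{L_i+\alpha_i},\qquad\sum_i\frac{A_iA_i^T}{\alpha_i}\prec uI$$
*for some $\ell>0$. Take $\mu^2=\ell/(u-\ell)$, $M_i=(\alpha_i/\mu)I$ and $\rho=1/(\mu u)$. Then Algorithm 1 has relative error at most $1/T_k\big(\frac{u+\ell}{u-\ell}\big)$.*

**Remark 2.9.** In the setting of [1], all blocks have common moduli $0<\alpha<L<\infty$, and $AA^T\succeq c_A^2I$. Corollary 2.8 then gives about
$$\tfrac12\sqrt{1+L/\alpha}\;\frac{\|A\|}{c_A}\,\ln\frac2\varepsilon$$
rounds. This has the optimal order [9]. The count guaranteed by [1] is at best of order $(L/\alpha)(\|A\|/c_A)^2\ln(1/\varepsilon)$.

**Remark 2.10.** The iterate $x^k$ need not lie in the domain of $f$. One final step of (1.2) gives a point in the domain and does not increase the error.

## 3 Proof of the main result

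Put $\Pi(x,\lambda)=x$, $\Delta=\operatorname{diag}(\delta_iI_{n_i})$, and
$$K=\begin{pmatrix}H&-A^T\\-A&0\end{pmatrix},\qquad K_+=K+\mu\Lambda.$$
Let $b^*=A^T\lambda^*-Hx^*$ and $a^*=x^*-\Delta b^*$. By Assumption 2.2 and (2.6),
$$Kz^*+\binom{b^*}{c}=0,\qquad a_i^*\in\partial\psi_i(b_i^*).\tag{3.1}$$

### 3.1 The upper bound

We first turn Assumption 2.4 into a single quadratic inequality. For $y\in\mathbb R^{n+m}$ and $\beta\in\mathbb R^n$, set
$$g(y,\beta)=\langle y,K_+y\rangle+2\langle\Pi y,\beta\rangle-\langle\beta,\Delta\beta\rangle.$$

**Lemma 3.1.** *Suppose Assumptions 2.3 and 2.4 hold. If $\Lambda V=K_+y+\Pi^T\beta$, then $2\mu\,g(y,\beta)\le\|V\|_\Lambda^2$.*

*Proof. Step 1: $K_+$ is invertible and $\Pi K_+^{-1}\Pi^T+\Delta\succeq0$.*

Let $D=H+\mu M\succ0$ and $B=AD^{-1}A^T-\bar\rho^{-1}I$. The matrix
$$D^{-1}-D^{-1}(D^{-1}+\Delta)^{-1}D^{-1}$$
is block diagonal. Its $i$-th block is $(L_iI+\mu M_i)^{-1}$ if $L_i<\infty$, and $0$ otherwise. Thus (2.2) says that
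$$B\succeq AD^{-1}(D^{-1}+\Delta)^{-1}D^{-1}A^T.$$
By (2.2), $A$ has full row rank, so $B\succ0$. Comparing the two Schur complements of
$$\begin{pmatrix}D^{-1}+\Delta&D^{-1}A^T\\AD^{-1}&B\end{pmatrix},$$
we obtain
$$D^{-1}-D^{-1}A^TB^{-1}AD^{-1}+\Delta\succeq0.\tag{3.2}$$
The Schur complement of the lower right block of $K_+$ is
$$H+\mu Q-\tfrac\rho\mu A^TA=D-\bar\rho A^TA.$$
By the Woodbury formula, it is invertible with inverse $D^{-1}-D^{-1}A^TB^{-1}AD^{-1}$. Hence $K_+$ is invertible, and this inverse equals $\Pi K_+^{-1}\Pi^T$. The claim follows from (3.2).

*Step 2: $\Lambda^{-1}K$ has no eigenvalue in $(-\mu,\mu)$.*

Suppose $Kz=\eta\Lambda z$, that is,
$$Hx-A^T\lambda=\eta Qx,\qquad Ax=-\eta\lambda/\rho.$$

First let $0\le\eta<\mu$. Inequality (2.1) is the same as $H+\frac\rho\mu A^TA\succeq\mu Q$. Therefore
$$\mu\|x\|_Q^2\le\langle x,Hx\rangle+\frac{\eta^2}{\mu\rho}\|\lambda\|^2\le\langle x,Hx\rangle+\frac\eta\rho\|\lambda\|^2=\eta\|x\|_Q^2.$$
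So $x=0$. Then $A^T\lambda=0$, which gives $\lambda=0$.

Next let $-\mu<\eta<0$. Since $H+\mu Q=D-\mu\rho A^TA$ and $B\succ0$, the Woodbury formula gives
$$\big(A(H+\mu Q)^{-1}A^T\big)^{-1}=(AD^{-1}A^T)^{-1}-\mu\rho I\prec(\bar\rho-\mu\rho)I=\tfrac\rho\mu I.$$
As $x=(H+|\eta|Q)^{-1}A^T\lambda$, it follows that
$$\frac{|\eta|}\rho\|\lambda\|^2=\big\langle\lambda,A(H+|\eta|Q)^{-1}A^T\lambda\big\rangle\ge\big\langle\lambda,A(H+\mu Q)^{-1}A^T\lambda\big\rangle\ge\frac\mu\rho\|\lambda\|^2.$$
So $\lambda=0$ and $x=0$.

*Step 3: conclusion.*

The eigenvalues $\eta$ of $\Lambda^{-1}K$ are real. By Steps 1 and 2, each satisfies $\eta\ge\mu$ or $\eta<-\mu$. In both cases $1/(\eta+\mu)\le1/(2\mu)$, so $\Lambda K_+^{-1}\Lambda\preceq\Lambda/(2\mu)$. Expanding $\Lambda V=K_+y+\Pi^T\beta$ and using Step 1, we get
$$g(y,\beta)=\langle\Lambda V,K_+^{-1}\Lambda V\rangle-\big\langle\beta,(\Pi K_+^{-1}\Pi^T+\Delta)\beta\big\rangle\le\frac1{2\mu}\|V\|_\Lambda^2.\qquad\square$$

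Next we rewrite the algorithm. Stack $Z^k=(X^k;Y^k)$ and $\bar Z=(\bar X;\bar Y)$.

**Lemma 3.2.** *In iteration $k$, with $j=2k+1$, we have*
$$K\bar Z+\binom bc\omega_j=\Lambda(\bar Z-Z^kG)E,\qquad Z^{k+1}=2C_1\bar Z-Z^k,\tag{3.3}$$
$$p^{k+1}=p^k+2\mu(\bar X'-C_j\Delta b).\tag{3.4}$$
*Moreover, the vector*
$$a=\frac{p^k+p^{k+1}}{2C_1S_j}+\frac{\bar X'}{2C_j}-\frac{\bar X''}{2S_j}\tag{3.5}$$
*satisfies $a_i\in\partial\psi_i(b_i)$ for all $i$. Relations (3.3)–(3.5) are also satisfied by*
$$Z^k=z^*\omega_{2k},\qquad\bar Z=z^*\omega_j,\qquad p^k=S_{2k}a^*,\qquad b=b^*,\qquad a=a^*.\tag{3.6}$$

*Proof.* Since $E^2=-I$, the map $\mathcal R_i$ is the inverse of $X\mapsto\alpha_iX-M_iXE$. Step 2 of the algorithm therefore gives
$$H\bar X+b\,\omega_j-M(\bar X-\hat X)E=A^T\tilde Y.$$
By Steps 1 and 3, $\tilde Y=\bar Y-\rho A(\bar X-\hat X)E$. Substituting this yields the upper block row of the first equation in (3.3). Multiplying the definition of $\bar Y$ by $E$ yields the lower block row. The second equation in (3.3) and equation (3.4) are definitions.

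By (2.5), $\omega_jE=(S_{2k},-C_{2k})$. Hence
$$\bar X_i'=\tilde X_i'-W_i(\alpha_iC_jI+S_{2k}M_i)b_i,\qquad\bar X_i''=\tilde X_i''-W_i(\alpha_iS_jI-C_{2k}M_i)b_i.$$
Inserting these and (3.4) into (3.5) gives $a_i=\tilde a_i-\Gamma_i^kb_i$. This vector lies in $\partial\psi_i(b_i)$, by the optimality of $b_i$.

The statement about (3.6) follows from (3.1), (2.5), and the identities
$$\omega_{2k}+\omega_{2k+2}=2C_1\omega_j,\qquad S_{2k+2}-S_{2k}=2\mu C_j.\qquad\square$$

The reference solution (3.6) grows like $C_{2k}$. We show that the distance from it stays bounded. Put
$$[U^k,V^k]=Z^k-z^*\omega_{2k},\qquad[\bar U,\bar V]=\bar Z-z^*\omega_j,\qquad\pi^k=p^k-S_{2k}a^*,\qquad e=b-b^*.$$
Then $U^0=z^0-z^*$, $V^0=0$ and $\pi^0=0$. For the analysis only, we also define
$$y^0=0,\quad y^{k+1}=y^k+2\bar U,\qquad\beta^0=0,\quad\beta^{k+1}=\beta^k+2C_je,$$
and the energy
$$\Phi_k=\|U^k\|_\Lambda^2+\|V^k\|_\Lambda^2-2\mu\,g(y^k,\beta^k).$$

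**Proposition 3.3.** *For every $k\ge0$,*
$$\Lambda V^k=K_+y^k+\Pi^T\beta^k,\qquad\pi^k=\mu(\Pi y^k-\Delta\beta^k),\tag{3.7}$$
*and*
$$\Phi_{k+1}-\Phi_k=-8C_1C_jS_j\,\langle a-a^*,b-b^*\rangle\le0.\tag{3.8}$$

*Proof.* Subtract the reference solution from (3.3), and read off the two columns using (2.5). Since $C_1\bar Z-Z^k=\frac12(Z^{k+1}-Z^k)$, we obtain
$$\begin{aligned}
\tfrac12\Lambda(V^{k+1}-V^k)&=(K+\mu\Lambda)\bar U+C_j\Pi^Te,\\
\tfrac12\Lambda(U^{k+1}-U^k)&=-(K-\mu\Lambda)\bar V-S_j\Pi^Te.
\end{aligned}\tag{3.9}$$
Summing the first equation over the iterations gives the first identity in (3.7). The second follows in the same way from (3.4).

We have $U^{k+1}+U^k=2C_1\bar U$ and $V^{k+1}+V^k=2C_1\bar V$. Take the inner products of these sums with the corresponding equations in (3.9). The terms containing $K$ cancel because $K$ is symmetric, and we get
$$\begin{aligned}
&\|U^{k+1}\|_\Lambda^2+\|V^{k+1}\|_\Lambda^2-\|U^k\|_\Lambda^2-\|V^k\|_\Lambda^2\\
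&\qquad=8\mu C_1\langle\bar U,\Lambda\bar V\rangle+4C_1\langle C_j\Pi\bar V-S_j\Pi\bar U,e\rangle.
\end{aligned}\tag{3.10}$$
Since $g$ is a quadratic form, (3.7) gives
$$\begin{aligned}
g(y^{k+1},\beta^{k+1})-g(y^k,\beta^k)&=\langle y^{k+1}-y^k,\Lambda(V^{k+1}+V^k)\rangle+\mu^{-1}\langle\beta^{k+1}-\beta^k,\pi^{k+1}+\pi^k\rangle\\
&=4C_1\langle\bar U,\Lambda\bar V\rangle+2\mu^{-1}C_j\langle\pi^{k+1}+\pi^k,e\rangle.
\end{aligned}\tag{3.11}$$
Subtracting $2\mu$ times (3.11) from (3.10), we find
$$\Phi_{k+1}-\Phi_k=-8C_1C_jS_j\Big\langle\frac{\pi^k+\pi^{k+1}}{2C_1S_j}+\frac{\Pi\bar U}{2C_j}-\frac{\Pi\bar V}{2S_j},\ e\Big\rangle.$$
By (3.5), the first argument of the inner product is $a-a^*$. The inner product is nonnegative by Lemma 3.2, (3.1), and the monotonicity of each $\partial\psi_i$. $\square$

*Proof of Theorem 2.6.* Lemma 3.1 and Proposition 3.3 give
$$C_{2k}^2\|z^k-z^*\|_\Lambda^2=\|U^k\|_\Lambda^2\le\Phi_k\le\Phi_0=\|z^0-z^*\|_\Lambda^2.$$
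Now $C_{2k}=T_k(\cosh2\theta)=T_k(1+2\mu^2)$. The second inequality in (2.7) follows from $C_{2k}\ge\frac12\exp(2k\theta)$ and $\exp(-\theta)=\sqrt{1+\mu^2}-\mu$. $\square$

### 3.2 The lower bound

In this subsection, coordinates are numbered from $0$. The next lemma is the classical extremal construction; see [17].

**Lemma 3.4.** *Let $0<s_-<s_+<1$ and $\tau=T_k\big(\frac{s_++s_-}{s_+-s_-}\big)$. There are a lower bidiagonal matrix $B$ of order $k+1$ and a vector $\bar x$ such that:*

- *the spectrum of $B^TB$ lies in $[s_-,s_+]$;*
- *only coordinate $0$ of $B\bar x$ is nonzero;*
- *$\|\bar x\|_{I-B^TB}=1$;*
- *$\|x-\bar x\|_{I-B^TB}\ge1/\tau$ whenever $x_k=0$.*

*Proof.* Let $s_0<\dots<s_k$ be the points of $[s_-,s_+]$ at which
$$P_*(s)=T_k\Big(\frac{s_++s_--2s}{s_+-s_-}\Big)$$
takes the values $(-1)^j$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies
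$$P(0)=\sum_jw_jP(s_j),\qquad w_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j}.$$
The sign of $w_j$ is $(-1)^j$, so taking $P=P_*$ gives $\sum_j|w_j|=\tau$.

Put
$$\Sigma=\operatorname{diag}(\sqrt{s_j}),\qquad\tilde x_j=\Big(\frac{|w_j|}{\tau(1-s_j)}\Big)^{1/2},\qquad\tilde c=\Sigma\tilde x.$$
Then $\|\tilde x\|_{I-\Sigma^2}=1$. If $\deg P\le k$ and $P(0)=1$, Jensen's inequality gives
$$\|P(\Sigma^2)\tilde x\|_{I-\Sigma^2}^2=\sum_j\frac{|w_j|}\tau P(s_j)^2\ge\Big(\sum_j\frac{|w_j|}\tau|P(s_j)|\Big)^2\ge\tau^{-2}.\tag{3.12}$$

The $s_j$ are distinct and $\tilde c$ has no zero entry. Hence $(\Sigma^{2j}\tilde c)_{j=0}^k$ and $(\Sigma^{2j+1}\tilde c)_{j=0}^k$ are bases. Let $(u_j)$ and $(v_j)$ be their Gram–Schmidt orthonormalizations, and set
$$B_{lj}=u_l^T\Sigma v_j,\qquad\bar x_j=v_j^T\tilde x.$$
We have $\Sigma v_j\in\operatorname{span}\{u_l:l\le j+1\}$ and $\Sigma u_l\in\operatorname{span}\{v_j:j\le l\}$. So $B$ is lower bidiagonal, and the first three properties follow.

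If $v\in\operatorname{span}(v_0,\dots,v_{k-1})$, then $\tilde x-v=P(\Sigma^2)\tilde x$ with $\deg P\le k$ and $P(0)=1$. The last property therefore follows from (3.12). $\square$

*Proof of Theorem 2.7.* Fix $\mu^2/(1+\mu^2)<s_-<s_+<1$, and take $B$ and $\bar x$ from Lemma 3.4. Enlarge $B$ to order $\bar n=\max\{k+1,N\}$ by appending diagonal entries $\sqrt{s_-}$, and pad $\bar x$ with zeros.

*The instances.* Let $d=\bar n(2kq+3)$, and let $\xi_0,\dots,\xi_{2\bar n-1}\in\mathbb R^d$ be orthonormal vectors, to be chosen later. The reflection
$$R_l=I-(\xi_l-\xi_{l+1})(\xi_l-\xi_{l+1})^T$$
exchanges $\xi_l$ and $\xi_{l+1}$, and fixes their orthogonal complement.

Let $A$ be the $\bar n\times\bar n$ array of $d\times d$ matrices whose only nonzero entries are
$$A_{jj}=B_{jj}R_{2j},\qquad A_{j+1,j}=B_{j+1,j}R_{2j+1},$$
and put $c=(B\bar x)\otimes\xi_0$. With $O_0=I$ and $O_{l+1}=R_lO_l$, we have $O_l\xi_0=\xi_l$ and
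$$A=\operatorname{diag}(O_{2j})\,(B\otimes I_d)\,\operatorname{diag}(O_{2j+1})^T.\tag{3.13}$$
Thus the squared singular values of $A$ lie in $[s_-,s_+]$. The solution of $Ax^*=c$ has components $\bar x_j\xi_{2j+1}$.

Assign column $j$ of the array to block $i$ if $j\equiv i\pmod N$. Columns in the same block occupy disjoint rows. Hence $A_i^TA_i$ is diagonal and does not depend on the $\xi_l$.

Take $\rho=1$, $M_i=I$, $f_i=\frac\eta2\|\cdot\|^2$, $\alpha_i=\eta$ and $L_i=2\eta$. Since $\bar\rho s_->\mu$, all four assumptions hold for small $\eta>0$. The multiplier is $\lambda^*=\eta A^{-T}x^*$, so
$$1\le\|z^*\|_\Lambda^2\le1+\frac{\eta^2}{s_-(1-s_+)}.\tag{3.14}$$

*The choice of the $\xi_l$.* Fix $\xi_0$. This determines all the data given to the method at the start.

The method makes $2k$ successive batches of queries. After seeing batch $r$, choose a unit vector $\xi_r$ orthogonal to $\xi_0,\dots,\xi_{r-1}$ and to all $\mathbb R^d$-components of all queries so far. After seeing the output $\hat z=(\hat x,\hat\lambda)$, choose the remaining $\xi_l$ in the same way, and also orthogonal to the components of $\hat x$. The dimension $d$ is large enough for this.

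These choices are consistent. When batch $r$ is answered, the reflections $R_l$ with $l<r$ are already determined. Every $R_l$ with $l\ge r$ acts as the identity on the components of that batch. So the answers can be given at that time, and they agree with the final matrix $A$.

*The error.* Let $x_j$ be the inner product of the $j$-th component of $\hat x$ with $\xi_{2j+1}$. By construction, $x_j=0$ for $j\ge k$. Using (3.13), the inequality $I_d\succeq\xi_0\xi_0^T$ and Lemma 3.4, we obtain
$$\|\hat z-z^*\|_\Lambda\ge\|\hat x-x^*\|_{I-A^TA}\ge\|x-\bar x\|_{I-B^TB}\ge1/\tau.$$
As $s_-\to\mu^2/(1+\mu^2)$ and $s_+\to1$, we have $\tau\to T_k(1+2\mu^2)$. Choose $s_\pm$ close to these limits, and then $\eta$ small in (3.14). $\square$

### 3.3 The conditions on the blocks

*Proof of Proposition 2.5.* (i) Expanding $\|V\|_\Lambda^2$ shows that the inequality of Lemma 3.1 is the same as
$$\|Ky+\Pi^T\beta\|_{\Lambda^{-1}}^2\ge\mu^2\|y\|_\Lambda^2+2\mu\langle\Pi y-\Delta\beta,\beta\rangle.$$
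Take $y=z-\bar z$, and let $\beta$ be the difference of the subgradients of $\sum_ih_i$ that occur in $r$ and $\bar r$. Then $Ky+\Pi^T\beta=r-\bar r$, and the last term is nonnegative by (2.6). This proves (2.3).

For the converse we may take $c=0$. It suffices to find costs with $0\in F(0)$, a point $z\ne0$, and $0\le\eta<\mu$, such that $\eta\Lambda z$ or $-\eta\Lambda z$ belongs to $F(z)$.

Suppose (2.1) fails. Take $f_i=\frac{\alpha_i}2\|\cdot\|^2$, so that $F(z)=Kz$. If $H+A^TA$ has a null vector $x\ne0$, use $z=(x,0)$ and $\eta=0$. Otherwise, $H+\frac\rho\eta A^TA-\eta Q$ is positive definite for small $\eta>0$, and it is not positive semidefinite at $\eta=\mu$. It therefore has a null vector $x\ne0$ for some $\eta\in(0,\mu)$. Then $z=(x,-\rho Ax/\eta)$ satisfies $Kz=\eta\Lambda z$.

Suppose (2.2) fails. Take $f_i=\frac{L_i}2\|\cdot\|^2$ if $L_i<\infty$, and the indicator of $\{0\}$ otherwise. The matrix
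$$\rho(1+\eta^2)\sum_{i:\,L_i<\infty}A_i(L_iI+\eta M_i)^{-1}A_i^T-\eta I$$
is positive semidefinite at $\eta=0$ but not at $\eta=\mu$. So it has a null vector $\lambda\ne0$ for some $\eta\in[0,\mu)$. Put $x_i=(1+\eta^2)(L_iI+\eta M_i)^{-1}A_i^T\lambda$ on the smooth blocks, and $x_i=0$ on the others. Then $Ax=\eta\lambda/\rho$, and $L_ix_i-A_i^T\lambda=-\eta(Qx)_i$ on the smooth blocks. On the other blocks, $\partial f_i(0)$ is the whole space. Hence $-\eta\Lambda z\in F(z)$.

(ii) Inequality (2.1) forces $H+A^TA\succ0$. Conversely, this condition gives (2.1) for all small $\mu$, and it is equivalent to the first rank condition. Likewise, (2.2) forces the second rank condition, which in turn gives (2.2) for all small $\mu$.

(iii) Let $\tilde F$ be $F$ with the sign of its second component reversed. It is monotone and also satisfies (2.3). The optimality conditions of (1.2) read
$$\Lambda(z^k-z^{k+1})\in\tilde F(z^{k+1}).$$
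As in [7], monotonicity and (2.3) give
$$\|z^k-z^*\|_\Lambda^2\ge\|z^{k+1}-z^*\|_\Lambda^2+\|z^{k+1}-z^k\|_\Lambda^2\ge(1+\mu^2)\|z^{k+1}-z^*\|_\Lambda^2.$$

Now suppose that $A$ has full row rank and (2.4) fails. Take $c=0$ and $f_i=\frac{\eta_i}2\|\cdot\|^2$ with $\alpha_i<\eta_i<L_i$. The unique KKT point is $z^*=0$. Monotonicity shows that $\|z^k\|_\Lambda$ and the step lengths are nonincreasing, and that the first step has length at most $\|F(z^0)\|_{\Lambda^{-1}}$. Therefore
$$\|z^0\|_\Lambda\ge\|z^k\|_\Lambda\ge\|z^0\|_\Lambda-k\|F(z^0)\|_{\Lambda^{-1}}.$$

If the first rank condition fails, take $z^0=(x,0)$, where $x\in\ker A$ is nonzero and supported on the blocks with $\alpha_i=0$. Let $\eta_i\to0$ on those blocks.

If the second fails, take $\lambda^0\ne0$ with $A_i^T\lambda^0=0$ on all smooth blocks, and put $x_i^0=A_i^T\lambda^0/\eta_i$. Let $\eta_i\to\infty$ on the blocks with $L_i=\infty$.

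In both cases $F(z^0)\to0$, while $\|z^0\|_\Lambda$ stays bounded away from $0$. $\square$

*Proof of Corollary 2.8.* The bound by $u$ gives $\rho AM^{-1}A^T\prec I$, which is Assumption 2.3. Inequality (2.1) holds because $H=\mu M$. Inequality (2.2) holds because $\bar\rho=1/\ell$. Finally, $1+2\mu^2=(u+\ell)/(u-\ell)$. $\square$

## 4 Examples

We apply Theorem 2.6 to extensions of the two models tested in [1], assuming that a KKT point exists. The bounds below are proved; we report no numerical experiments.

### 4.1 The LCQP model with singular and constrained blocks

In the linearly constrained quadratic programming (LCQP) model, let each $f_i$ be a convex quadratic, possibly singular, plus the indicator of a closed convex set. Singular blocks have $\alpha_i=0$, and constrained blocks have $L_i=\infty$. Suppose (2.4) holds, and choose:

- $u>\|A\|^2$;
- lower bounds $\sigma_0,\sigma_1\in(0,\sqrt u\,]$ on the singular values of the two matrices in (2.4);
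- $0<\alpha\le L$, where $\alpha$ is at most every positive $\alpha_i$ and $L$ is at least every finite $L_i$.

Define $\mu$, $M$ and $\rho$ by
$$t^2=\frac{\mu^2}{1+\mu^2}=\frac{\alpha\sigma_0^2\sigma_1^2}{4Lu^2},\qquad\nu=\frac{\alpha\sigma_0^2}{3u},\qquad M=\frac\nu\mu I,\qquad\rho=\frac\nu{\mu u}.$$
Then $Q\succ0$ and $\bar\rho=\nu/(ut^2)\ge4\nu/\sigma_0^2$.

Let $x_+$ be the part of $x$ on the strongly convex blocks. The remaining part has norm at most $(\|Ax\|+\sqrt u\|x_+\|)/\sigma_0$. Hence
$$\nu\|x\|^2\le\frac{2\nu}{\sigma_0^2}\|Ax\|^2+\frac{3u\nu}{\sigma_0^2}\|x_+\|^2\le\bar\rho\|Ax\|^2+\langle x,Hx\rangle,$$
which is (2.1). Since $\nu\le L/3$, we also have $\bar\rho\sigma_1^2=4L/3\ge L+\nu$, which gives (2.2).

As $\theta\ge\tanh\theta=t$, Algorithm 1 reaches relative error $\varepsilon$ within
$$\Big\lceil\sqrt{\frac L\alpha}\;\frac u{\sigma_0\sigma_1}\,\ln\frac2\varepsilon\Big\rceil$$
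rounds. This count does not depend on the constraint sets. It holds equally for nonquadratic costs with the same moduli.

### 4.2 The optimal resource allocation problem

Here $x_i\in\mathbb R$ and $A_i=1$. Let all costs be strongly convex. Let the agents in a nonempty set $\mathcal U$ have smooth costs, while the others may have kinks and capacity limits. Corollary 2.8 applies with
$$\ell=\sum_{i\in\mathcal U}\frac1{L_i+\alpha_i},\qquad u>\sum_{i=1}^N\frac1{\alpha_i}.$$
The number of rounds is at most $\lceil\frac12\sqrt{u/\ell}\,\ln(2/\varepsilon)\rceil$. It does not grow with $N$ if the finite moduli stay in a fixed compact subset of $(0,\infty)$ and $\mathcal U$ contains a fixed fraction of the agents.

## 5 Conclusion

The rank conditions (2.4) characterize when the moduli of the blocks guarantee a KKT error bound. Given its constant $\mu$, the best possible relative error after $k$ parallel rounds is $1/T_k(1+2\mu^2)$. This value is the same for quadratic and for general convex costs, and Algorithm 1 attains it for all $k$ simultaneously.

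The minimax value is taken over all moduli compatible with $\mu$, so a particular choice of moduli may admit a better bound. The algorithm needs a valid $\mu$ as input and sends two vectors per round. We do not know whether one vector suffices. Nor do we know whether the Chebyshev bound can be attained when (2.3) is assumed only for the given costs.

## References

[1] H. Choi, W. Choi. A linear convergence result for the Jacobi-Proximal Alternating Direction Method of Multipliers. arXiv:2503.18601 (2025).

[2] B. He, H.-K. Xu, X. Yuan. On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM. J. Sci. Comput. 66 (2016).

[3] W. Deng, M.-J. Lai, Z. Peng, W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. J. Sci. Comput. 71 (2017).

[4] W. Deng, W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. J. Sci. Comput. 66 (2016).

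[5] D. Davis, W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. 42 (2017).

[6] T. Lin, S. Ma, S. Zhang. On the global linear convergence of the ADMM with multiblock variables. SIAM J. Optim. 25 (2015).

[7] R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14 (1976).

[8] B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5 (2012).

[9] A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS (2022).

[10] M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727 (2026).

[11] I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović. Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416 (2025).

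[12] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. 201 (2023).

[13] H. Lu, J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144 (2024).

[14] F. Lieder. On the convergence rate of the Halpern-iteration. Optim. Lett. 15 (2021).

[15] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML (2022).

[16] G. H. Golub, R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. 3 (1961).

[17] A. S. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity 8 (1992).

[18] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).

[19] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022).

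[20] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control 62 (2017).

[21] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer (2017).
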